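# Bounded Regret for Private Digital Goods Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry and Talwar showed that an $\epsilon$-differentially private auction for a digital good, with $n$ unit-demand bids in $[0,1]$, can come within $O(\ln n)/\epsilon$ of the revenue of the best fixed price. We show that the loss need not grow with the market. For $\epsilon\le1$ we give an auction that posts at most two prices, keeps the entire vector of offers $\epsilon$-differentially private, and loses at most $(\ln(1/\epsilon)+O(\ln\ln(3/\epsilon)))/\epsilon$ in expectation. Among auctions that post an offer to each bidder, this is optimal, including the leading constant, as $\epsilon\to0$ with $n\ge1/\epsilon^2$.

The second price is necessary. We determine, to leading order, how the optimal loss depends on the probability that a bidder is offered something other than the list price, including when this probability is zero. The upper bounds come from a general mechanism whose accuracy depends on the base measure of a neighborhood of an outcome, rather than of the whole range. The number of bidders also disappears from the pricing terms in the bounds for unit-demand attribute auctions and constrained pricing.

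## 1 Introduction

A seller who sets prices from bids faces two related difficulties. The prices may reveal the bids, and the bidders may lie in order to move the prices. McSherry and Talwar [17] observed that one requirement, due to Dwork, McSherry, Nissim and Smith [8], limits both.

**Definition 1 (Differential Privacy)** *A randomized map $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, whenever inputs $b,b'$ differ in one user's entry, every event $S$ satisfies*
$$\Pr[\mathcal M(b)\in S]\le e^{\epsilon}\Pr[\mathcal M(b')\in S]+\delta .$$
*When $\delta=0$ we call it $\epsilon$-differentially private.*

Their exponential mechanism picks a price with probability exponential in the revenue it earns. The resulting loss is logarithmic in the number of bidders, because a large market can have many prices that are almost equally good, and a private mechanism cannot tell them apart.

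This paper starts from the observation that such markets also offer a compensation. When two well-separated prices earn about the same, they collect that revenue from the bidders in quite different ways. A seller who uses both prices, and leans very slightly toward the more profitable one for each bidder, recovers a fraction of the difference. We will see that this gain grows linearly in the spread of the good prices, while the cost of choosing among them grows logarithmically. The net loss is therefore bounded.

### 1.1 Statement of Results and Comparison with Related Work

**Digital Goods Auctions** There are $n$ bidders, each wanting one copy of a good in unlimited supply, with bids $b_i\in[0,1]$. An *auction* posts an offer to each bidder, who buys if her bid is at least the offer. Privacy is required of all the offers jointly. As in [17], the purchase decisions are not published. The *regret* is
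$$OPT=\max_p\; p\cdot|\{i:b_i\ge p\}|$$
minus the expected revenue.

Theorem 1 of [17] gives regret $3\ln(e+\epsilon^2\,OPT\,n)/\epsilon$. The same order, $O(\ln n)/\epsilon$, appears in later accounts [19], and we know of no published bound that stays finite as the market grows. Our main result is such a bound. All constants hidden by $O(\cdot)$ in this paper are absolute.

**Theorem 1** *For every $0<\epsilon\le1$ there is an $\epsilon$-differentially private auction whose expected revenue, on every bid vector, is at least*
$$OPT-\frac{\ln(1/\epsilon)+O(\ln\ln(3/\epsilon))}{\epsilon}.$$
*It uses at most two prices, and offers each bidder the first of them with probability at least $0.99$.*

The auction of [17] posts one price, so it is envy-free, whereas ours makes occasional exceptions. The next theorem shows that exceptions are unavoidable and measures their value. Call an auction *$\lambda$-uniform* if it also announces a list price, and each bidder is offered that price with probability at least $1-\lambda$. Throughout, $1/0=\infty$.

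**Theorem 2** *Let $0<\epsilon\le1$ and $0\le\lambda\le1$, and let $V\le n$ be a positive integer. Suppose that*
$$L=\ln\min\{\epsilon V,\ 1/(\lambda\epsilon)\}\ \ge 8 .$$
*The least worst-case regret of an $\epsilon$-differentially private, $\lambda$-uniform auction, over bid vectors with $OPT\le V$, is*
$$\frac{L\pm O(\ln L)}{\epsilon}.$$
*The lower bound holds even under $(\epsilon,\delta)$-differential privacy with $\delta\le1/V$.*

Taking $\lambda=1$ shows that Theorem 1 has the optimal leading constant as $\epsilon\to0$ with $n\ge1/\epsilon^2$, however many prices are allowed. Taking $\lambda=0$ settles the single-price problem to leading order. Its regret is $(1+o(1))\ln(\epsilon V)/\epsilon$ as $\epsilon V\to\infty$, so no single-price auction has bounded regret.

**Attribute Auctions** Here public attributes determine a family of permitted partitions of the bidders into markets. Let $SEG_k$ count the permitted partitions into $k$ markets, and let $OPT_k$ be the best revenue from such a partition with one price per market. Maxima over $k$ range over those with $SEG_k\ge1$.

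**Theorem 3** *For every $0<\epsilon\le1$ there is an $\epsilon$-differentially private attribute auction, using at most two prices per market, with expected revenue at least*
$$\max_k\Big(OPT_k-O\big(\ln SEG_k+k\ln(2/\epsilon)\big)/\epsilon\Big).$$

The corresponding loss in Theorem 2 of [17] is $3\ln(e+\epsilon^{k+1}OPT_k\,SEG_k\,n^{k+1})/\epsilon$. We show that both of our remaining terms are needed in the worst case, for small $\epsilon$.

#### 1.1.1 Previous Work in Privacy

Permute-and-flip [16] improves the expected score of the exponential mechanism, but logarithmic loss is unavoidable for general selection [10, 16]. Raskhodnikova and Smith [20] and Liu and Talwar [15] give selection procedures that adapt to the sensitivity of each candidate. Our handling of low prices rests on the same idea, which also underlies multi-scale online pricing [6]. This idea accounts for the replacement of $n$ by $OPT$ in the single-price bound. By Theorem 2, no improvement in the selection of one price can give Theorem 1.

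Our mechanism combines the exponential mechanism with Warner's randomized response [21]. Its analysis is related to localization in PAC-Bayesian bounds [7], and to learning rules that profit from the disagreement between two good hypotheses [1, 5]. The lower bound uses the packing method [4, 13], with an additional argument that limits the value of personalized offers.

#### 1.1.2 Previous Work in Mechanism Design

Equal-revenue bids are standard hard instances for digital goods auctions [12]. With exact truthfulness, random sampling gives regret $O(\sqrt{OPT})$ [2]. Nissim, Smorodinsky and Tennenholtz [18] point out that privacy makes all reports approximately dominant, and obtain exact truthfulness by restricting the agents' reactions. Huang and Kannan [14] make the exponential mechanism exactly truthful for welfare. Our incentive guarantee is the approximate one of [17].

Epasto et al. [10] give an approximately truthful digital goods auction whose revenue guarantee holds with certainty, using a form of smoothness weaker than differential privacy. Its loss still grows with $n$. Balseiro, Besbes and Castro [3] quantify the extra revenue that approximate truthfulness permits from one buyer with a known prior. Fallah et al. [11] study price discrimination from privately masked market information. We use a small gain from price discrimination to pay for privately learning the price.

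### 1.2 Paper Outline

Section 2 fixes the model and recalls the facts we need. Section 3 presents the general mechanism and proves its privacy and accuracy. Section 4 applies it to auctions and proves the lower bounds. Section 5 lists open problems.

## 2 Private Offers as a Solution Concept

### 2.1 Offers and Approximate Truthfulness

**Definition 2** *An auction is a randomized map from bids $b\in[0,1]^n$ to a list price $P$ and nonnegative offers $p_1,\dots,p_n$. Its revenue is $\sum_i p_i\mathbf 1[b_i\ge p_i]$. It is $\lambda$-uniform if $\Pr[p_i\ne P]\le\lambda$ for all $b$ and $i$.*

Privacy refers to the whole output $(P,p_1,\dots,p_n)$, including a bidder's own offer. The incentive guarantees of [17] therefore carry over. A bidder with value $v$ obtains at most $(v-p_i)_+$, and obtains exactly this when truthful. Misreporting raises the expectation of this nonnegative quantity by a factor of at most $e^\epsilon$. For the total utility of a coalition of $t$ bidders, the factor is $e^{\epsilon t}$.

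### 2.2 Standard Tools

We use three standard facts [8, 9].

- An adaptive sequence of $\epsilon_j$-differentially private steps is $(\sum_j\epsilon_j)$-differentially private.
- If one user can change a real number by at most $\Delta$, then releasing it with Laplace noise of scale $a$ is $(\Delta/a)$-differentially private.
- If $\mathcal M$ is $(\epsilon,\delta)$-differentially private and $b,b'$ differ in at most $t$ entries, then
$$\Pr[\mathcal M(b)\in S]\le e^{\epsilon t}\big(\Pr[\mathcal M(b')\in S]+t\delta\big).\tag{1}$$
The same holds for expectations of $[0,1]$-valued functions of the output.

Given a finite nonzero base measure $\mu$ on a range $\mathcal R$ and a bounded score $q$, the exponential mechanism $\mathcal E^\alpha$ samples $r$ with density proportional to $e^{\alpha q(r)}$ with respect to $\mu$. If one user changes each score by at most one, it is $2\alpha$-differentially private. Call the score *monotone* if, in addition, each such change moves all scores weakly in the same direction. Then the weight and the normalizer move together, and $\mathcal E^\alpha$ is $\alpha$-differentially private [17, Section 3.1].

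If $\mu(\mathcal R)\le1$, Jensen's inequality applied to $E[e^{-\alpha q(r)}]=\mu(\mathcal R)/\int e^{\alpha q}d\mu$ gives, for every atom $r^*$,
$$E[q(r)]\ge q(r^*)-\alpha^{-1}\ln\big(1/\mu(\{r^*\})\big).\tag{2}$$

## 3 A General Two-Outcome Mechanism

Suppose the score is a sum $q(r)=\sum_i q_i(r)$, where the measurable function $q_i:\mathcal R\to[0,1]$ depends only on user $i$'s data. Suppose also that different users may be assigned different outcomes. Assigning $r_i$ to user $i$ yields the score $Q=\sum_iq_i(r_i)$, which we compare with $OPT=\sup_r q(r)$.

**Definition 3** *Let $0<\beta\le\alpha$, $0\le\gamma\le\beta/(2\alpha)$ and $0<\theta\le1$, and put $\kappa=\gamma\theta/3$. The mechanism $\mathcal T$ proceeds as follows.*

1. *Draw $r$ from $\mathcal E^\alpha$ and, independently, $s$ from $\mathcal E^\beta$.*
2. *Independently for each $i$, set $r_i=s$ with probability $\gamma+\kappa\,\mathrm{sign}(q_i(s)-q_i(r))$, and set $r_i=r$ otherwise.*
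3. *Output $(r,s,r_1,\dots,r_n)$.*

In applications almost all of the privacy budget goes to $r$. The second outcome is drawn less accurately, which is affordable because it is rarely used.

### 3.1 Privacy

**Theorem 4 (Privacy)** *The mechanism $\mathcal T$ is $(2\alpha+2\beta+\theta)$-differentially private. For a monotone score it is $(\alpha+\beta+\theta)$-differentially private.*

**Proof:** By composition, it suffices to show that the second step is $\theta$-differentially private for fixed $r,s$. This is trivial if $\gamma=0$. Otherwise, user $i$'s data affects only her own coin, whose bias lies in $[\gamma-\kappa,\gamma+\kappa]$. Since $\gamma\le1/2$ and $\theta\le1$,
$$\frac{1-\gamma+\kappa}{1-\gamma-\kappa}\le\frac{\gamma+\kappa}{\gamma-\kappa}=\frac{1+\theta/3}{1-\theta/3}\le1+\theta\le e^\theta .$$
This bounds the likelihood ratio for both results of the coin. ∎

### 3.2 Accuracy

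Fix the data. Define the *deficit* of an outcome, the *disagreement* of two outcomes, and their combination:
$$D(r)=OPT-q(r),\qquad \rho(r,s)=\sum_i|q_i(r)-q_i(s)|,$$
$$\sigma(r,s)=\rho(r,s)+D(r)+D(s).$$
The first lemma says that the second step converts disagreement into score.

**Lemma 5** *We have*
$$E[Q\mid r,s]=(1-\gamma)q(r)+\gamma q(s)+\kappa\rho(r,s).$$
*Moreover, the fluctuation $F=E[Q\mid r,s]-Q$ satisfies*
$$E\Big[\exp\Big(\tfrac{\theta}{18}\big(F-\tfrac{\kappa}{3}\rho(r,s)\big)\Big)\ \Big|\ r,s\Big]\le1 .$$

**Proof:** Condition on $r,s$. Let $\Delta_i=q_i(s)-q_i(r)$, and let $\xi_i$ indicate that user $i$'s coin selects $s$. Then $Q=q(r)+\sum_i\xi_i\Delta_i$ and $E[\xi_i]\Delta_i=\gamma\Delta_i+\kappa|\Delta_i|$. Summing proves the identity.

The variable $F$ is the sum of the independent centered terms $(E\xi_i-\xi_i)\Delta_i$. Each is at most one in absolute value and has variance at most $2\gamma|\Delta_i|$. As $e^y\le1+y+y^2$ for $|y|\le1$, we get $E[e^{aF}]\le\exp(2\gamma a^2\rho)$ for $0\le a\le1$. At $a=\theta/18$ we have $2\gamma a=\kappa/3$, which gives the second claim. ∎

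Put $c=\alpha\kappa/3$ and
$$G=\int e^{-\alpha D(r)}d\mu(r),\qquad \Lambda=\sup_s\int e^{-c\sigma(r,s)}d\mu(r),\qquad H=\ln\frac{\Lambda}{G}.$$
The quantity $G$ measures the nearly optimal outcomes. The quantity $\Lambda$ measures the good outcomes that approximately agree, user by user, with any one good outcome.

**Theorem 6 (Accuracy)** *The score of $\mathcal T$ satisfies*
$$E[Q]\ge OPT-\Big(\frac1\alpha+\frac{2\gamma}\beta\Big)H .$$
*For each $x>0$, with probability at least $1-3e^{-x}$,*
$$Q\ge OPT-\Big(\frac1\alpha+\frac{2\gamma}\beta\Big)(H+x)-\frac{18x}{\theta}.$$

**Proof:** Write $\rho$ and $\sigma$ for their values at the sampled pair. By Lemma 5 and $\kappa\le\gamma$,
$$\begin{aligned}OPT-Q&=(1-\gamma)D(r)+\gamma D(s)-\kappa\rho+F\\&=(1-\gamma+\kappa)D(r)+(\gamma+\kappa)D(s)-\kappa\sigma+F\\&\le D(r)+2\gamma D(s)+F-\kappa\sigma .\end{aligned}$$
We divide the gain $\kappa\sigma$ among the three losses. Set
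$$U=\alpha D(r)-c\sigma,\qquad U'=\beta D(s)-c\sigma,\qquad W=F-\kappa\sigma/3 .$$
Since $c/\alpha=\kappa/3$, $2\gamma c/\beta\le\kappa/3$ and $\sigma\ge0$,
$$OPT-Q\le\frac{U}{\alpha}+\frac{2\gamma}{\beta}U'+W.\tag{3}$$

Given $s$, the outcome $r$ has density $e^{-\alpha D(r)}/G$, so
$$E[e^{U}\mid s]=\frac1G\int e^{-c\sigma(r,s)}d\mu(r)\le e^H .$$
The function $\sigma$ is symmetric, and the normalizer $\int e^{-\beta D}d\mu$ of the second draw is at least $G$. The same calculation therefore gives $E[e^{U'}\mid r]\le e^H$.

By Jensen's inequality, $E[U]\le H$ and $E[U']\le H$. Also $E[W]\le0$, so (3) proves the first claim.

By Markov's inequality, each of the events $U>H+x$, $U'>H+x$ and $W>18x/\theta$ has probability at most $e^{-x}$. For the last event we use Lemma 5 and $\sigma\ge\rho$. A union bound and (3) prove the second claim. ∎

**Remark:** With $\gamma=0$ every user receives $r$, and $\Lambda=\mu(\mathcal R)$. Since $G\ge e^{-\alpha t}\mu\{D\le t\}$, we recover the usual bound $t+\alpha^{-1}\ln(\mu(\mathcal R)/\mu\{D\le t\})$ for the exponential mechanism. The effect of the second outcome is to replace the total measure $\mu(\mathcal R)$ by the local measure $\Lambda$.

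## 4 Applications to Pricing and Auctions

From now on $0<\epsilon\le1$, and $q_i(p)=p\,\mathbf 1[b_i\ge p]$ is bidder $i$'s payment at price $p$. Raising a bid cannot lower the revenue of any price, so the score is monotone.

### 4.1 Digital Goods Auctions

Fix $0\le\lambda\le1$ and $0<\eta\le1/6$, and define
$$R_\epsilon(y)=\frac{1+7\eta}{\epsilon}\left(\ln\Big(3+\min\Big\{\epsilon y,\ \frac{36}{\eta^3\lambda\epsilon}\Big\}\Big)+\ln\ln\frac1\eta+10\right).$$

**Theorem 7** *There is an $\epsilon$-differentially private, $\lambda$-uniform auction that uses at most two prices and has regret at most $R_\epsilon(OPT)$ on every bid vector. For each $x>0$, with probability at least $1-7e^{-x}$, its revenue is at least*
$$OPT-R_\epsilon(OPT)-\frac{22x}{\eta\epsilon}.$$

The natural base measure on $\mathcal R=(0,1]$ is $dp/p$, but its mass is infinite. Truncating it at $1/n$ would leave a dependence on $n$. We therefore begin by discarding all but one band of low prices. This is cheap, because one bidder has little effect on the revenue of a low price.

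**The auction.** Let $J=\lceil\ln(1/\eta)\rceil$, so that $J\ge2$.

1. For $j=0,\dots,\lceil\ln n\rceil$, let $I_j=[e^{-J-j-1},e^{-J-j}]$ and $v_j=\max_{p\in I_j}q(p)$. Draw independent Laplace variables $Z_j$ of scale $2^{2-j}/\epsilon$, and let $\hat\jmath$ maximize $v_j+Z_j$.
2. Let $A_0=[e^{-J},1]\cup I_{\hat\jmath}$ and $A=\{pe^{-u}:p\in A_0,\ 0\le u\le1\}$. Let $\mu$ be $dp/p$ restricted to $A$.
3. Run $\mathcal T$ with
$$\alpha=(1-3\eta)\epsilon,\qquad\beta=\theta=\eta\epsilon,\qquad\gamma=\lambda\eta^2/2 .$$
Announce $r$ as the list price, and offer $r_i$ to bidder $i$.

These parameters meet the conditions of Definition 3, and $\kappa=\eta^3\lambda\epsilon/6$. The mass of $\mu$ is at most $M=J+3$. Write $v^*=\max_{p\in A_0}q(p)$.

**Lemma 8** *Step 1 is $\eta\epsilon$-differentially private, and $E[\epsilon(OPT-v^*)]\le8$. For each $x>0$, we have $\epsilon(OPT-v^*)\le8+8x$ with probability at least $1-4e^{-x}$.*

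**Proof:** One bidder changes $v_j$ by at most $e^{-J-j}\le\eta e^{-j}$. The privacy cost of all the noisy values is thus at most $(\eta\epsilon/4)\sum_{j\ge0}(2/e)^j\le\eta\epsilon$.

Fix an optimal price. If it is at least $e^{-J}$, then $v^*=OPT$. If it lies below all the bands, it is less than $1/n$, and so $OPT\le1$. Both bounds are immediate in these cases.

Otherwise the optimal price lies in some band, and the choice of $\hat\jmath$ gives $OPT-v^*\le Z$, where $Z=\sum_j|Z_j|$. The variables $\epsilon|Z_j|/8$ are independent exponentials with means $2^{-j-1}$. Hence
$$E[\epsilon Z]\le8,\qquad E[e^{\epsilon Z/8}]\le\prod_{j\ge0}(1-2^{-j-1})^{-1}\le4 .$$
Markov's inequality gives the tail bound. ∎

The size of the market cancels in the next lemma, where the bounds on $G$ and on $\Lambda$ both scale as $1/OPT$.

**Lemma 9** *For every result of Step 1,*
$$H\le\alpha(OPT-v^*)+\ln M+\ln\big(1+\min\{\alpha\,OPT,\ 6/\kappa\}\big).$$

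**Proof:** Let $p\in A_0$ attain $v^*$. Lowering a price loses no buyers, so for $0\le u\le1$,
$$q(pe^{-u})\ge e^{-u}v^*\ge v^*-u\,OPT .$$
All these prices belong to $A$. Using $\int_0^1e^{-yu}du\ge1/(1+y)$ for $y\ge0$, we obtain
$$G\ge\frac{e^{-\alpha(OPT-v^*)}}{1+\alpha\,OPT}.\tag{4}$$

Next take any two prices $r,s$, and let $u=|\ln r-\ln s|$. A bidder who buys at $r$ would pay $re^{-u}$, $re^{u}$ or nothing at $s$. In each case her payment changes by at least $r(1-e^{-u})$. Thus $\rho(r,s)\ge(1-e^{-u})q(r)$, and
$$\sigma(r,s)\ge(1-e^{-u})q(r)+D(r)\ge(1-e^{-u})\,OPT\ge\tfrac12\min\{u,1\}\,OPT .$$
Suppose $y=c\,OPT$ is positive. Splitting the integral that defines $\Lambda$ at $u=1$ gives
$$\Lambda\le2\int_0^\infty e^{-yu/2}du+Me^{-y/2}\le\frac4y+\frac My\le\frac{2M}{y}.$$
Also $\Lambda\le M$ always. In all cases, then,
$$\Lambda\le M\min\Big\{1,\frac{2}{c\,OPT}\Big\}.\tag{5}$$
Finally,
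$$(1+\alpha\,OPT)\min\Big\{1,\frac2{c\,OPT}\Big\}\le1+\min\Big\{\alpha\,OPT,\frac{2\alpha}c\Big\}.$$
Since $2\alpha/c=6/\kappa$, dividing (5) by (4) proves the lemma. ∎

**Proof of Theorem 7:** By Lemma 8 and Theorem 4, the total privacy cost is $\eta\epsilon+\alpha+\beta+\theta=\epsilon$. A bidder receives the second price with probability at most $\gamma+\kappa\le\lambda$.

Condition on Step 1 and apply Theorem 6, replacing $H$ by the nonnegative upper bound of Lemma 9. We have $\alpha\le\epsilon$ and
$$\frac1\alpha+\frac{2\gamma}\beta\le\frac{1+7\eta}\epsilon,\qquad\frac6\kappa=\frac{36}{\eta^3\lambda\epsilon},\qquad\ln M\le\ln\ln\frac1\eta+2 .$$
Averaging over Step 1 with Lemma 8 gives regret at most $R_\epsilon(OPT)$.

The tail bounds of Theorem 6 and Lemma 8 hold together with probability at least $1-7e^{-x}$. The loss then exceeds $R_\epsilon(OPT)$ by at most
$$\frac{9(1+7\eta)x}{\epsilon}+\frac{18x}{\eta\epsilon}\le\frac{22x}{\eta\epsilon}.\qquad∎$$

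Theorem 1 follows by taking $\lambda=0.01$ and $\eta=1/(6+\ln(1/\epsilon))$, and bounding the minimum in $R_\epsilon$ by its second argument.

For the upper bound in Theorem 2, take $\eta=1/L$. When $OPT\le V$, the minimum in $R_\epsilon(OPT)$ is at most $36L^3e^L$. Therefore
$$\epsilon R_\epsilon(OPT)\le(1+7/L)(L+3\ln L+\ln\ln L+14)=L+O(\ln L).$$

### 4.2 A Matching Lower Bound

A packing argument alone is not enough here, since personalized offers can earn more than $OPT$. We use instances in which most bidders are identical. The remaining bidders are numerous enough to hide the best price, but too few for price discrimination to be worth much.

**Theorem 10** *Let $\epsilon,\lambda,V,n,L$ be as in Theorem 2, and let $\delta\le1/V$. There is a distribution over bid vectors with $7V/8\le OPT\le V$ on which every $(\epsilon,\delta)$-differentially private, $\lambda$-uniform auction has average regret at least*
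$$\frac{L-3\ln L-7}{\epsilon}.$$

**Proof:** Fix $n-V$ of the bids at zero. These bidders pay nothing, so we may assume $n=V$.

We also symmetrize the auction: permute the bids uniformly at random, run the auction, and return each offer to the owner of the corresponding bid. This preserves privacy and $\lambda$-uniformity. The regret of the new auction on a vector is the average regret of the old one on its permutations.

*The instances.* Set
$$t=\Big\lfloor\frac{L-3\ln L}\epsilon\Big\rfloor,\qquad K=\Big\lfloor\frac{e^L}{L^2}\Big\rfloor,\qquad m=Kt,\qquad B=V-m .$$
As $L\ge8$, we have $t\ge1$ and $K\ge e^L/(2L^2)$. Consequently
$$m\le\frac{e^L}{L\epsilon}\le\frac VL,\qquad\frac{e^{\epsilon t}}K\le\frac2L.\tag{6}$$

Let $x_j=B/(B+jt)$ for $0\le j\le K$. Each $x_j$ is at least $1-1/L$. In the base vector $b$, the first $B$ bidders bid $x_0=1$, and $t$ bidders bid each of $x_1,\dots,x_K$. Every price earns at most $B$, and each $x_j$ earns exactly $B$.

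For $0\le j<K$, form $b^j$ by raising the $t$ bids equal to $x_{j+1}$ to $x_j$. This changes the revenue only for prices in $S_j=(x_{j+1},x_j]$. The new optimum is $B+tx_j$, which lies in $[7V/8,V]$, while prices outside $S_j$ earn at most $B$. Our distribution is a uniformly chosen $b^j$ in uniformly random order.

*One bidder's offer is a poor fixed price.* The sets $S_j$ are disjoint, and $t\delta\le t/V\le1/K$. Hence (1) and (6) give
$$\frac1K\sum_j\Pr_{b^j}[p_1\in S_j]\le e^{\epsilon t}\Big(\frac1K+t\delta\Big)\le\frac4L .$$
Thus, with $OPT$ and $q$ evaluated on $b^j$,
$$\frac1K\sum_jE_{b^j}[OPT-q(p_1)]\ge t\Big(1-\frac1L\Big)\Big(1-\frac4L\Big)\ge t-\frac5\epsilon.\tag{7}$$

*Personalization recovers little.* Fix the input $b^j$ and a bidder $i$. By symmetry, the law of $(P,p_i)$ is the law that $(P,p_1)$ would have if bids $1$ and $i$ were exchanged. If the two bids are equal, it follows that $E[q_i(p_i)]=E[q_i(p_1)]$. This covers all but at most $m$ bidders.

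For any other bidder, let $f(P,p)$ take values in $[0,1]$ and vanish when $p=P$. By $\lambda$-uniformity, both $E f(P,p_i)$ and $E f(P,p_1)$ are at most $\lambda$. By (1) for two changed entries, each is at least $e^{-2\epsilon}$ times the other, minus $2\delta$. Therefore
$$|E f(P,p_i)-E f(P,p_1)|\le2\epsilon\lambda+2\delta .$$
Apply this to the positive and negative parts of $q_i(p)-q_i(P)$, where $q_i$ is the fixed payment function determined by $b^j_i$. We obtain
$$E[q_i(p_i)]\le E[q_i(p_1)]+4\epsilon\lambda+4\delta .$$
Now sum over the bidders, and use (6) and $\lambda e^L\le1/\epsilon$. The expected revenue exceeds $E[q(p_1)]$ by at most
$$4m(\epsilon\lambda+\delta)\le\frac{4}{L\epsilon}+\frac4L\le\frac1\epsilon .$$

Together with (7), this shows that the average regret is at least $t-6/\epsilon\ge(L-3\ln L-7)/\epsilon$. ∎

This completes the proof of Theorem 2.

### 4.3 Attribute Auctions

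We choose a partition privately and then apply Theorem 7 in each market. Each partition is scored by the revenue that the second stage guarantees for it.

**Theorem 11** *There is an $\epsilon$-differentially private attribute auction that, within each market, is $\lambda$-uniform and uses at most two prices, and whose expected revenue is at least*
$$\max_k\Big(OPT_k-k\,R_{\epsilon/2}(OPT_k/k)-\frac2\epsilon\ln\big(2^kSEG_k\big)\Big).$$

**Proof:** The function $R=R_{\epsilon/2}$ is nondecreasing and concave, with slope at most $(1+7\eta)/3<1$. So $g(y)=y-R(y)$ is nondecreasing and $1$-Lipschitz.

Give a partition the score $\sum_C g(OPT(C))$, where $C$ ranges over its markets and $OPT(C)$ is the best fixed-price revenue in $C$. Raising one bid raises each partition's score by an amount in $[0,1]$, so the score is monotone. Give each partition into $k$ markets the base measure $1/(2^kSEG_k)$. The total mass is at most one.

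Select a partition with $\mathcal E^{\epsilon/2}$, and run the auction of Theorem 7 with parameter $\epsilon/2$ independently in each market. A bid enters only one of these auctions, so the total privacy cost is $\epsilon$.

Given the partition, the expected revenue is at least its score. By concavity of $R$, a partition attaining $OPT_k$ has score at least $OPT_k-kR(OPT_k/k)$. Inequality (2) finishes the proof. ∎

Theorem 3 follows by taking $\lambda=1$ and $\eta=1/6$.

**Remark:** Neither term in Theorem 3 can be removed in general.

For the term $k\ln(2/\epsilon)$, let $\epsilon\le e^{-8}$ and permit only one partition, into $k$ markets of $\lceil\epsilon^{-2}\rceil$ bidders each. Draw the markets independently from the distribution of Theorem 10 with $\lambda=1$. With the other markets fixed, the offers in one market form a private auction. The total regret is therefore at least $(1-o(1))\,k\ln(1/\epsilon)/\epsilon$ as $\epsilon\to0$.

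For the term $\ln SEG_k$, take $N\ge3$ blocks of $t=\lfloor(\ln N)/\epsilon\rfloor$ bidders, and permit the $N$ partitions that separate one block from the rest. Let $w$ be the expected number of offers above $1/2$ when all bids equal $1/2$. If $w\ge t/2$, the regret on this input is at least $t/4$. Otherwise some block expects at most $t/(2N)$ such offers. After its bids are raised to $1$, it expects at most $t/2$ of them, by (1). The expected revenue is then at most $n/2+t/4$, whereas $OPT_2=n/2+t/2$. The regret is again at least $t/4$.

### 4.4 Constrained Pricing Problems

Suppose each bidder submits a unit-demand bid in $[0,1]$ for each of $k$ goods, but the seller may produce only one of the goods. Let $OPT$ be the best revenue from one good at one price. Theorem 12 of [17], which also allows general demand curves, gives a loss logarithmic in $OPT$ and in the number of items sold. For unit demand we can remove both dependences.

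**Theorem 12** *There is an $\epsilon$-differentially private mechanism that sells a single good at no more than two prices and has expected revenue at least*
$$OPT-O\big(\ln k+\ln(2/\epsilon)\big)/\epsilon .$$

**Proof:** Score each good by its best fixed-price revenue, and select one with $\mathcal E^{\epsilon/4}$ and the uniform base measure. This is $(\epsilon/2)$-differentially private, and by (2) it loses at most $4(\ln k)/\epsilon$ in expectation. Sell the selected good using Theorem 1 with parameter $\epsilon/2$. ∎

## 5 Conclusions and Future Research

For unit-demand digital goods, the regret of a private auction must grow with the market if every bidder is to see the same price. A second price, offered with any fixed positive probability, makes the regret bounded. Theorem 2 gives the tradeoff between these cases with its leading constant.

**Future Directions** Our upper and lower bounds differ by $O(\ln L)/\epsilon$, and the second-order term remains open. We also do not know whether bounded regret is possible for general non-increasing demand curves on a fixed price interval such as $[1/2,1]$. Theorem 6 applies there, but the proof of Lemma 9 does not, because a bidder may spend the same amount at very different prices. Finally, it would be useful to identify other allocation problems in which $\Lambda$ is much smaller than the total base measure.
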